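# Moments versus Samples: The Cost of Convergent Pessimism in Model-Based Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning often replaces the expected next value in the Bellman target by a lower confidence bound, computed from Monte Carlo samples or from propagated moments. We determine how much of each resource such a bound needs. We consider all targets that use $m$ exact moments and $N$ independent samples of the next value, are exact on constants, and are continuous under mixing. A sampled target is judged by its expectation. We require confidence $1-\delta$ for every bounded distribution, and convergence of value iteration on every finite Markov decision process with effective horizon $H=1/(1-\gamma)$. For $H\ge2$ and $\delta\le1/3$, the boundary of what is possible is

$$m\,\operatorname{arccosh}(1/\gamma)+2\ln(N+1)=\ln(1/\delta)\pm O\big(\ln\ln(H/\delta)\big).$$

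Used alone, $\Theta(\sqrt H\log(1/\delta))$ moments or $\Theta(\log H/\sqrt\delta)$ samples are necessary and sufficient. Moments are thus exponentially cheaper in the confidence level, and samples are exponentially cheaper in the horizon. No convergent target based on mean and variance alone has confidence above $1-\gamma^2$. Our moment target is explicit and gives a contraction. As $\delta\to0$, its penalty is asymptotically at most twice the sub-Gaussian Chernoff radius.

## 1 Introduction

Offline reinforcement learning seeks a good policy from a fixed dataset. The learner cannot test its mistakes, so policy improvement tends to exploit overestimated values. Pessimistic value iteration (PEVI) counters this by backing up a lower confidence bound in place of a point estimate (Jin et al., 2021).

Model-based methods derive the bound from a learned distribution over the next state. MOPO penalizes the spread of that distribution (Yu et al., 2020). MOBILE estimates the spread of the Bellman target by sampling (Sun et al., 2023). MOMBO propagates a mean $\mu$ and a variance $\sigma^2$ through the critic and backs up $\mu-\beta\sigma$ (Akgül et al., 2024). Its authors argue that two moments can replace thousands of samples. Their theoretical evidence compares two upper bounds, which they acknowledge as a limitation. What moments and samples can each achieve was left open.

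A pessimistic target must be low enough to be a confidence bound. It also becomes the input of the next backup, so any excess pessimism is fed back and can be amplified. We show that these two requirements together fix the information a target needs. For memoryless targets that must be valid for all bounded distributions, as defined in Section 2, we make three contributions:

*(i)* We prove lower bounds for every rule based on moments, samples, or both. We also find the exact values of $\beta$ at which the recursion with $\mu-\beta\sigma$ loses convergence and boundedness in the worst case.

*(ii)* We construct targets that match the lower bounds up to iterated logarithms and give contractions. We prove a suboptimality guarantee for the moment target when the true transitions have bounded density relative to the model.

*(iii)* We obtain the exchange rate between the two resources. For large $H$, about $\sqrt{2H}$ additional moments are worth a factor $e$ in the number of samples. The two pure cases obey the same bounds, with $\delta$ and $(1-\gamma)/(1+\gamma)$ interchanged.

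## 2 Preliminaries

**Reinforcement learning.** We consider Markov decision processes (MDPs) with finite state and action sets $\mathcal S,\mathcal A$, known rewards $r(s,a)\in[0,1]$, and discount $\gamma\in[1/2,1)$. The learner plans in a model $\widehat P$ of the true kernel $P$. The value of a policy $\pi$ under $P$ is $V^\pi$. We write

$$H=\frac1{1-\gamma},\qquad \kappa=\frac{1-\gamma}{1+\gamma}=\frac1{2H-1},\qquad \theta(x)=2\operatorname{artanh}\sqrt x=\operatorname{arccosh}\frac{1+x}{1-x}.$$

Then $\theta(\kappa)=\operatorname{arccosh}(1/\gamma)$, and $2\sqrt x\le\theta(x)\le3\sqrt x$ for $x\le1/3$. For $R\ge3$, put

$$D(R)=\ln R+\ln\ln R+18.$$

**Bellman operators.** A *target* is a real-valued function $\rho$ of the law of a bounded random variable, with two properties:

- $\rho(c)=c$ for constants $c$.
- For any two laws $\nu,\nu'$, the map $t\mapsto\rho((1-t)\nu+t\nu')$ is continuous on $[0,1]$.

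Its Bellman operator is

$$(\mathbb B_\rho V)(s)=\max_a\big\{r(s,a)+\gamma\,\rho(V(s'))\big\},\qquad s'\sim\widehat P(\cdot\mid s,a).$$

We call $\rho$ an *$(m,N)$-target* if

$$\rho(X)=\mathbb E\,g\big(\mathbb EX,\dots,\mathbb EX^m;\,X_1,\dots,X_N\big)$$

for some function $g$, where the $X_i$ are independent copies of $X$. This expectation is the quantity that least-squares critic training fits. The rule $g$ may depend on $\gamma$, $\delta$ and the reward range. Either $m$ or $N$ may be zero.

**Scope and problem statement.** For $\delta\in(0,1)$, a target is

- *$\delta$-valid* if $\mathbb P(X<\rho(X))\le\delta$ for every bounded $X$;
- *convergent* if $\mathbb B_\rho^tV_0$ converges for every finite MDP and every $V_0\in[0,H]^{\mathcal S}$.

Validity is a one-sided form, under the model's law, of the coverage condition in Theorem 1 of Akgül et al. (2024). We ask for which $(m,N)$ a valid and convergent target exists.

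Our constructions have two stronger properties. A target is

- *$\delta$-robust* if $\rho(X)\le\mathbb E_QX$ for every bounded $X$ and every probability measure $Q\le\mathbb P/\delta$;
- *$L$-Lipschitz* if $|\rho(X)-\rho(X')|\le L\|X-X'\|_\infty$.

Robustness implies validity, since otherwise conditioning on $\{X<\rho(X)\}$ gives a violating $Q$. An $L$-Lipschitz target with $\gamma L<1$ makes $\mathbb B_\rho$ a contraction, so it is convergent.

## 3 Limits of pessimistic value iteration algorithms

We begin with $\rho_\beta(X)=\mathbb EX-\beta\sqrt{\operatorname{var}X}$ for $\beta\ge0$. This is the MOMBO target when the moments are exact. All proofs are in Appendix B.

**Theorem 1** (*Thresholds for the mean–deviation target*).

*(i)* The target $\rho_\beta$ is convergent if and only if $\beta<\sqrt{1-\gamma^2}/\gamma$.

*(ii)* Its iterates are bounded for every finite MDP and every $V_0\in[0,H]^{\mathcal S}$ if and only if $\beta<2\sqrt{1-\gamma}/\gamma$. Otherwise, on a two-state MDP started at $V_0=0$, one value tends to $-\infty$.

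For $\gamma=0.99$ the thresholds are about $0.142$ and $0.202$. All twelve coefficients that Akgül et al. (2024) use on the D4RL benchmark exceed the first, and ten exceed the second. The theorem concerns worst cases and does not say that those experiments diverge.

### 3.1 Theoretical analysis of arbitrary targets

The source of instability is that $\rho_\beta(X)$ can fall below the smallest value of $X$. No convergent target can do so by much.

**Lemma 1** (*Limited undershoot*). Let $X$ take finitely many values.

*(i)* Suppose that $\rho$ is convergent and never exceeds the maximum of its argument. If $|X-H/2|\le\varepsilon$ with $0<\varepsilon\le1/4$, then $\rho(X)>H/2-\varepsilon/\gamma$.

*(ii)* Suppose that $\rho(aY+b)=a\rho(Y)+b$ for all $Y$, $a\ge0$ and $b$, and that the iterates from $V_0=0$ are bounded on every finite MDP. If $|X|\le\varepsilon$ with $\varepsilon>0$, then $\rho(X)>-\varepsilon(2-\gamma)/\gamma$.

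A valid target with limited information must undershoot, because it cannot exclude a lower tail that it does not see.

**Theorem 2** (*Information required by pessimism*). Let $\rho$ be a $\delta$-valid and convergent $(m,N)$-target.

*(i)* If $N=0$, then $\cosh^2\big(m\theta(\kappa)/2\big)\ge1/\delta$.

*(ii)* If $m=0$, then $\cosh^2\big(N\theta(\delta)/2\big)\ge1/\kappa$.

*(iii)* If $\delta\le1/3$, then $m\theta(\kappa)+2\ln(N+1)\ge\ln(1/\delta)-\ln\ln(1/\delta)-4$.

For $\gamma\ge2/3$, convergence may be replaced by the hypotheses of Lemma 1(ii). The conclusions then hold with $1/H$ in place of $\kappa$.

For $m=2$, part (i) reads $\delta\ge\gamma^2$. At $\gamma=0.99$, no convergent function of mean and variance has distribution-free confidence even $2\%$. This is sharp: by Cantelli's inequality and Theorem 1, some convergent $\rho_\beta$ is $\delta$-valid for every $\delta>\gamma^2$. The last sentence of Theorem 2 shows that, for equivariant targets, merely avoiding divergence already costs the same order of information.

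## 4 CLCB: Chebyshev lower confidence bounds

Markov's inequality turns any nonnegative polynomial into a tail bound computable from moments. The difficulty is that the resulting bound must have Lipschitz constant below $1/\gamma$, which is barely larger than one. We achieve this with a polynomial that satisfies a differential inequality.

**Lemma 2** (*Polynomial barrier*). Let $0<\vartheta\le\operatorname{arccosh}2$ and $R\ge3$. There is an explicit even polynomial $F$ with $\deg F+2\le D(R)/\vartheta$ such that

*(i)* $F(0)=0$, $F(1)\le1$, $F$ is nondecreasing on $[0,\infty)$, and $F$ is convex on $[1,\infty)$;

*(ii)* $|F'(z)|-zF'(z)\le\frac32-F(z)$ for all real $z$;

*(iii)* $F(\cosh\vartheta)-F(1)\ge7R$.

Fix $L\in(1,2]$ and $\delta\le1/3$, and take $F$ with $\vartheta=\operatorname{arccosh}L$ and $R=1/\delta$. The *Chebyshev lower confidence bound* is

$$\rho_{\rm CLCB}(X)=\sup\Big\{u-Lh:\ u\in\mathbb R,\ h>0,\ \ \mathbb E\,F\Big(\frac{X-u}{h}\Big)<2\Big\}.\tag{1}$$

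The constraint certifies that $X$ rarely lies far outside $[u-h,u+h]$. Property (ii) ensures that the certificate survives a perturbation of $X$ by $\varepsilon$ if $h$ also grows by $\varepsilon$.

### 4.1 Theoretical analysis of the proposed targets

**Theorem 3** (*Moment target*). The map (1) is a $\delta$-robust, $L$-Lipschitz $(m,0)$-target with

$$m\le \frac{D(1/\delta)}{\operatorname{arccosh}L}.$$

If $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, then

$$\rho_{\rm CLCB}(X)\ge\mathbb EX-2b\sigma,\qquad b=\sqrt{2D(1/\delta)+2}.$$

As $\delta\to0$, we have $b\sim\sqrt{2\ln(1/\delta)}$, the Chernoff radius. This bound on the penalty does not depend on the horizon. Choosing $L=\gamma^{-1/2}$ gives a $\sqrt\gamma$-contraction with $O(\sqrt H\log(1/\delta))$ moments.

**Corollary 1** (*Suboptimality*). Suppose that $\gamma L<1$ and $P(\cdot\mid s,a)\le\widehat P(\cdot\mid s,a)/\delta$ for all $(s,a)$. Let $\widehat V$ be the fixed point for the target (1), and let $\widehat\pi$ be its greedy policy. Let $\sigma(s,a)$ be a sub-Gaussian constant of $\widehat V(s')$ under $\widehat P(\cdot\mid s,a)$. Then $\widehat V\le V^{\widehat\pi}$, and every policy $\pi$ satisfies

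$$V^\pi(s)-V^{\widehat\pi}(s)\le3b\sum_{t\ge0}\gamma^{t+1}\,\mathbb E_{\pi,P}\big[\sigma(s_t,a_t)\mid s_0=s\big].$$

The same polynomial, applied to probabilities instead of values, gives the sampling target.

**Theorem 4** (*Sampling and hybrid targets*). Let $\delta_0,\delta_1\le1/3$ and $L_0,L_1\in(1,2]$.

*(i)* There is a $\delta_1$-robust, $L_1$-Lipschitz $(0,N)$-target with

$$N\le D\Big(\frac{L_1+1}{L_1-1}\Big)\Big/\theta(\delta_1).$$

*(ii)* There is a $\delta_0\delta_1$-robust, $L_0L_1$-Lipschitz $(m,N)$-target with the same $N$ and with $m\le D(1/\delta_0)/\operatorname{arccosh}L_0$.

### 4.2 Implementation details

After multiplication by $h^{\deg F}$, the constraint in (1) is a polynomial inequality in $(u,h)$ whose coefficients are affine in the moments. Evaluating the target is therefore a two-variable optimization, whatever the state space. Every feasible pair gives a robust lower bound.

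The estimator in Theorem 4 has signed weights, and its variance can be very large. One may instead require that every realization of the backup be a contraction. For pure sampling, we determine the cost of this to within one sample.

**Proposition 1** (*Contraction for every realization*). Consider $\delta$-valid $(0,N)$-targets, $N\ge1$, whose rule $g$ has sup-norm Lipschitz constant below $1/\gamma$. Such a target exists if $(1-\delta)^{N-1}<\kappa$, and only if $(1-\delta)^N<\kappa$. In the first case one can take $g=(1+\eta)\min_iX_i-\frac\eta N\sum_iX_i$ for a suitable $\eta>0$.

## 5 The exchange rate

Let $m^*$ be the least $m$ for which a $\delta$-valid, convergent $(m,0)$-target exists. Define $N^*$ in the same way for $(0,N)$-targets.

**Theorem 5** (*Moments versus samples*). Let $\gamma\in[1/2,1)$ and $\delta\in(0,1/3]$. Then

$$\frac{\ln(1/\delta)}{\theta(\kappa)}\le m^*\le\frac{D(1/\delta)}{\theta(\kappa)},\qquad\qquad \frac{\ln(1/\kappa)}{\theta(\delta)}\le N^*\le\frac{D(1/\kappa)}{\theta(\delta)}.$$

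For general $(m,N)$, put $I=m\theta(\kappa)+2\ln(N+1)$. There is an absolute constant $C$ such that a $\delta$-valid, convergent $(m,N)$-target

- does not exist if $I<\ln(1/\delta)-\ln\ln(1/\delta)-4$;
- exists, is $\delta$-robust, and gives a contraction if $I\ge\ln(1/\delta)+3\ln\ln(H/\delta)+C$.

The leading constants are sharp. The ratio of the two bounds on $m^*$ tends to one as $\delta\to0$, uniformly in $\gamma$. The ratio for $N^*$ tends to one as $\gamma\to1$, uniformly in $\delta$.

As an illustration, take $\gamma=0.99$ and a single resource. By Theorem 2, confidence $95\%$ requires at least $31$ moments or at least $15$ samples. For $\delta=10^{-6}$ it requires more than $100$ moments or more than $3300$ samples.

## 6 Conclusion

At a fixed horizon and high confidence, deterministic moments have an exponential advantage over sampling. At fixed confidence and a long horizon, the advantage reverses. Combining the two cannot make the cost polylogarithmic in both $H$ and $1/\delta$. A distribution-free and convergent version of the approach of Akgül et al. (2024) needs far more than two moments, and the target (1) achieves the asymptotically smallest number.

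**Limitations.** We assume exact moments and count them, without analyzing their computation or numerical conditioning. The sample count is per target and excludes the repetitions needed to average out noise. The lower bounds concern memoryless rules that are valid for all bounded laws. They do not cover validity for a restricted family of laws, exact quantiles or exponential moments, or rules with additional learned parameters. We do not analyze function approximation, and Corollary 1 assumes that the model covers the true kernel.

# Appendix

## A Related work

**Pessimistic targets.** The closest work is Akgül et al. (2024), which poses the comparison between moments and samples. Özalp (2026) also builds pessimistic critic targets from one-step uncertainty. Li et al. (2024) obtain minimax rates for tabular offline learning with a Bernstein penalty. That penalty bounds the error of an empirical mean and shrinks with the visit count. The targets studied here cover the next value under a given predictive law.

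**Risk-averse and robust dynamic programming.** The failure of monotonicity for mean–deviation criteria is classical (Artzner et al., 1999). Coherent risk measures and rectangular robust models give contractions (Iyengar, 2005; Ruszczyński, 2010; Šmíd and Kopa, 2022), but in general they use the whole law of the next value. To our knowledge, the number of moments or samples needed for a valid and convergent backup has not been determined before.

**Uncertainty propagation.** Means and covariances can be propagated through neural networks (A. Wu et al., 2019; Wright et al., 2024; Kuang and Lin, 2026). W. Wu et al. (2026) propagate higher cumulants and outperform sampling on wide random networks. Those works concern the estimation of moments. Our lower bounds persist when that estimation is perfect.

**Techniques.** Moment-matched pairs built from Chebyshev polynomials are standard in statistical lower bounds (Wu and Yang, 2019). The expectation of a sample statistic is a polynomial in the law (Halmos, 1946), and our use of this fact follows the polynomial method (Nisan and Szegedy, 1994; Buhrman et al., 1999). Bertsimas and Popescu (2005) study polynomial tail certificates. Nemirovski and Shapiro (2006) optimize the scale in a Markov-type bound. Our sampling target is a signed distortion functional, or equivalently a combination of L-moments (Yaari, 1987; Hosking, 1990). What we add is the reduction in Lemma 1, the differential inequality that makes (1) Lipschitz, and the resulting matching bounds.

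## B Theoretical analysis

### B.1 Prerequisites

Let $T_d$ and $U_d$ be the Chebyshev polynomials of the first and second kind. We use the following standard facts (Rivlin, 1990).

- On $[-1,1]$, $|T_d|\le1$ and $|U_{j-1}(z)|\le\min\{j,(1-z^2)^{-1/2}\}$.
- On $[1,\infty)$, both are positive and nondecreasing, $U_{j-1}\ge j$, and $T_d(\cosh\phi)=\cosh d\phi$.
- If $\deg f\le d$ and $|f|\le1$ on $[-1,1]$, then $|f(z)|\le T_d(|z|)$ for $|z|\ge1$.

Suppose that a polynomial $f$ of degree at most $N$ maps $[t_0,1]$ into $[a,a']$, where $0<t_0<1$ and $a<a'$. Rescaling both intervals to $[-1,1]$ and applying the last fact gives

$$\frac{f(0)-a}{a'-a}\le\cosh^2\big(N\theta(t_0)/2\big).\tag{2}$$

**Lemma 3** (*Moment-matched pair*). Let $m\ge0$ and $K=\cosh\phi$ with $\phi>0$. There are finitely valued $\xi\in[-1,1]$ and $\xi'\in[-K,1]$ with the same first $m$ moments and

$$\mathbb P(\xi'=-K)=\cosh^{-2}(m\phi/2)\ge e^{-m\phi}.$$

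*Proof.* For $m=0$, take $\xi=1$ and $\xi'=-K$. Otherwise let $z_i=\cos(i\pi/m)$ for $0\le i\le m$. Lagrange interpolation gives coefficients $a_i$ with $f(-K)=\sum_ia_if(z_i)$ whenever $\deg f\le m$.

The $a_i$ alternate in sign, as do the values $T_m(z_i)=(-1)^i$. Taking $f=1$ and $f=T_m$ gives $\sum a_i=1$ and $\sum|a_i|=T_m(K)$. The positive parts therefore sum to $Z=(1+T_m(K))/2=\cosh^2(m\phi/2)$.

Give $\xi$ mass $a_i^+/Z$ at $z_i$. Give $\xi'$ mass $1/Z$ at $-K$ and mass $a_i^-/Z$ at $z_i$. The interpolation identity says that their moments agree. ∎

### B.2 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1(i).* Suppose the conclusion fails. We construct an orbit of period two.

Put $c=H/2$. Let $X_t$ equal $X$ with probability $t$ and $c$ otherwise, and put $f(t)=\gamma(c-\rho(X_t))$. This function is continuous, with $f(0)=0$ and $f(1)\ge\varepsilon$. Let $\tau$ be the first point at which $f=\varepsilon$. Since $\rho(X_t)\le c+\varepsilon$, we have $|f|\le\varepsilon$ on $[0,\tau]$.

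Let $X_\tau$ take the values $c+x_i$ with probabilities $p_i$. Create states $(i,+)$ and $(i,-)$ with one action each, and define

$$V(i,+)=V'(i,-)=c+x_i,\qquad V(i,-)=V'(i,+)=c.$$

Both vectors lie in $[0,H]^{\mathcal S}$. They differ because $f(\tau)\ne0$.

For $\lambda\in[0,1]$, consider the transition law with mass $\lambda p_i$ at $(i,+)$ and $(1-\lambda)p_i$ at $(i,-)$. Under it, $V(s')$ is distributed as $X_{\lambda\tau}$ and $V'(s')$ as $X_{(1-\lambda)\tau}$. Hence

$$\gamma\rho(V(s'))-\gamma\rho(V'(s'))=f((1-\lambda)\tau)-f(\lambda\tau).$$

The right side moves continuously from $\varepsilon$ to $-\varepsilon$. For each state $s$, choose $\lambda_s$ at which it equals $V'(s)-V(s)$. Give $s$ that transition law and the reward

$$r(s)=V'(s)-\gamma\rho(X_{\lambda_s\tau})=\tfrac12+(V'(s)-c)+f(\lambda_s\tau)\in[0,1].$$

Then $\mathbb B_\rho V=V'$ and $\mathbb B_\rho V'=V$, contradicting convergence. ∎

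*Proof of Lemma 1(ii).* If the conclusion fails, then $Y=(X-\varepsilon)/(2\varepsilon)$ lies in $[-1,0]$ and satisfies $\gamma\rho(Y)\le-1$. Take the values of $Y$, together with $0$, as states. Give state $y$ the reward $1+y$. By continuity, some mixture of the law of $Y$ with the point mass at $0$ has $\gamma\rho=y$. Use it as the transition law from $y$.

Starting at zero, equivariance and induction give $V_t(y)=(1-\gamma^t)H+ty$. Some state has $y<0$, so the iterates are unbounded. ∎

*Proof of Theorem 1.* Put $B=\sqrt{1+\beta^2}$. For $\Delta=X-X'$, the triangle and Cauchy–Schwarz inequalities give

$$|\rho_\beta(X)-\rho_\beta(X')|\le|\mathbb E\Delta|+\beta\sqrt{\operatorname{var}\Delta}\le B\|\Delta\|_\infty.$$

So $\gamma B<1$ suffices for convergence. If $\xi\in\{-1,1\}$ has mean $-1/B$, then $\rho_\beta(\xi)=-B$. Lemma 1(i), applied to $H/2+\xi/4$, shows that $\gamma B<1$ is also necessary. This proves (i).

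For (ii), put $B'=(1+B)/2$. The stated condition is equivalent to $\gamma B'<1$. All iterates are at most $H$. Let $d_t=H-\min_sV_t(s)$. Comparing with the constant $H-d_t/2$ gives $\rho_\beta(V_t(s'))\ge H-B'd_t$. Hence $d_{t+1}\le1+\gamma B'd_t$, which is bounded if $\gamma B'<1$.

Conversely, take an absorbing state with reward $1$ and a second state with reward $0$. The second state stays put with probability $p=(1+1/B)/2$ and otherwise moves to the first. Since $p+\beta\sqrt{p(1-p)}=B'$, the gap between the two values satisfies $e_0=0$ and $e_{t+1}=1+\gamma B'e_t$. It diverges if $\gamma B'\ge1$. ∎

### B.3 Proof of Theorem 2

A valid target never exceeds the maximum of its argument. The rescaled map $\tilde\rho(\xi)=28\,(\rho(H/2+\xi/28)-H/2)$ is again a $\delta$-valid $(m,N)$-target. By Lemma 1(i),

$$\tilde\rho(\xi)>-K/\gamma\quad\text{if $\xi$ is finitely valued, }|\xi|\le K,\text{ and }0<K\le7.\tag{3}$$

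We use convergence only through (3). Under the hypotheses of Lemma 1(ii), inequality (3) holds with $\gamma'=\gamma/(2-\gamma)$ in place of $\gamma$. For $\gamma\ge2/3$ we have $\gamma'\ge1/2$ and $(1-\gamma')/(1+\gamma')=1/H$. The final assertion of the theorem therefore follows from the same argument.

*(i)* Apply Lemma 3 with $K=1/\gamma$. If the claim fails, then $\mathbb P(\xi'=-K)>\delta$, so validity forces $\tilde\rho(\xi')\le-1/\gamma$. The moments agree, so $\tilde\rho(\xi)=\tilde\rho(\xi')$. This contradicts (3), because $|\xi|\le1$.

*(ii)* Let $\xi_t$ equal $-1$ with probability $t$ and $1$ otherwise. Then $f(t)=\tilde\rho(\xi_t)$ is a polynomial of degree at most $N$, with $f(0)=1$. By validity, continuity and (3), it maps $[\delta,1]$ into $[-1/\gamma,-1]$. Now (2) gives

$$\cosh^2\big(N\theta(\delta)/2\big)\ge\frac{1+1/\gamma}{1/\gamma-1}=\frac1\kappa.$$

*(iii)* Write $\ell=\ln(1/\delta)>1$ and $\vartheta=\theta(\kappa)$. We may assume $m\vartheta\le\ell$. Put $t_0=\delta e^{m\vartheta+1}$. Since $1+\ln14<4$, it suffices to prove

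$$(N+1)^2t_0\ge\frac1{14\ell}.\tag{4}$$

We may therefore also assume $(N+1)^2t_0\le1/4$.

Let $K=\cosh((1+1/\ell)\vartheta)$. Then $K\le2/\gamma^2-1\le7$. Convexity of $\cosh$ gives $\gamma K-1\ge(1-\gamma)/\ell$. The pair from Lemma 3 satisfies $\mathbb P(\xi'=-K)\ge e^{-m\vartheta-1}$.

Let $\xi_t$ be the mixture of $\xi$ and $\xi'$ with weights $1-t$ and $t$. Its first $m$ moments do not depend on $t$, so $f(t)=\tilde\rho(\xi_t)$ is a polynomial of degree at most $N$. For $t>t_0$, the mass at $-K$ exceeds $\delta$. Validity and (3) show that $f$ maps $[t_0,1]$ into $[-K/\gamma,-K]$, while $f(0)>-1/\gamma$. By (2),

$$\sinh^2\big(N\operatorname{artanh}\sqrt{t_0}\big)\ge\frac{K-1}{K(1-\gamma)}-1=\frac{\gamma K-1}{K(1-\gamma)}\ge\frac1{7\ell}.$$

We have $\operatorname{artanh}x\le1.1x$ on $[0,1/2]$ and $\sinh y\le1.06y$ on $[0,0.55]$. The left side is therefore at most $2N^2t_0$, which proves (4). ∎

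### B.4 Proofs of Lemma 2, Theorem 3 and Corollary 1

*Proof of Lemma 2.* Put $y_0=\ln R+\ln\ln R+6$, $j=\lceil1/\vartheta\rceil$ and $k=\lceil y_0/(2\vartheta)\rceil$. Define

$$w(z)=\frac{U_{j-1}(z)^4\,T_k(z)^2}{j^2},\qquad F(z)=\int_0^zt\,w(t)\,dt.$$

The factor $U_{j-1}^4$ is a Jackson kernel. The polynomial $F$ is even. Since $6\vartheta<8$,

$$\deg F+2=4(j-1)+2k+4\le\frac{y_0+4}{\vartheta}+6\le\frac{D(R)}\vartheta.$$

For $0\le z<1$ and $v=1-z^2$, we have $w(z)\le\min\{j^2,(jv)^{-2}\}\le1/v$. Thus

$$F(1)\le\tfrac12\int_0^\infty\min\{j^2,(jv)^{-2}\}\,dv=1.$$

The derivative $F'(z)=zw(z)$ is nonnegative on $[0,\infty)$ and nondecreasing on $[1,\infty)$. This proves (i).

By symmetry it suffices to check (ii) for $z\ge0$, where its left side is $(1-z)F'(z)$. For $z\le1$, this is at most $z/(1+z)\le\frac12\le\frac32-F(z)$. For $z\ge1$, convexity gives $(1-z)F'(z)\le F(1)-F(z)\le1-F(z)$.

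For (iii), substitute $z=\cosh\phi$ and use $w(z)\ge e^{2k\phi}/(4\vartheta^2)$ and $\sinh\phi\ge\phi$. With $y=2k\vartheta\ge y_0$,

$$F(\cosh\vartheta)-F(1)\ge\frac1{4\vartheta^2}\int_0^\vartheta\phi\,e^{2k\phi}\,d\phi\ge\frac{e^y-1}{8y}.$$

The last step replaces $\phi$ by its average $\vartheta/2$, which is allowed because both factors increase. The final expression increases in $y$. Since $y_0\le7\ln R$ and $e^{y_0}-1\ge400R\ln R$, it is at least $7R$. ∎

*Proof of Theorem 3.* Call $(u,h)$ feasible if it satisfies the constraint in (1). Any interval $[u-h,u+h]$ containing the support of $X$ gives a feasible pair. Feasibility depends only on the first $\deg F$ moments.

*Robustness.* The function $G(z)=(F(z)-F(1))\mathbf 1\{z\ge1\}$ is convex and nondecreasing, and $0\le G\le F$. For a feasible pair and $Q\le\mathbb P/\delta$, Jensen's inequality gives

$$G\Big(\frac{u-\mathbb E_QX}h\Big)\le\frac1\delta\,\mathbb E\,F\Big(\frac{X-u}h\Big)<\frac2\delta<G(L).$$

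Hence $u-Lh<\mathbb E_QX$. For a constant $c$, every pair $(c,h)$ is feasible, so $\rho_{\rm CLCB}(c)=c$.

*Lipschitz bound.* Let $|\Delta|\le1$. For $t\ge0$, put

$$Z_t=\frac{X+t\Delta-u}{h+t},\qquad \psi(t)=\mathbb E\,F(Z_t).$$

Since $\partial_tZ_t=(\Delta-Z_t)/(h+t)$, Lemma 2(ii) gives $(h+t)\psi'(t)\le\frac32-\psi(t)$. Thus $(h+t)(\psi(t)-\frac32)$ is nonincreasing, and

$$\psi(0)\le2\quad\Longrightarrow\quad\psi(t)<2\ \text{ for all }t>0.\tag{5}$$

If $(u,h)$ is feasible for $X$ and $\|X'-X\|_\infty\le\varepsilon$, then $(u,h+\varepsilon)$ is feasible for $X'$. Therefore $\rho_{\rm CLCB}(X')\ge\rho_{\rm CLCB}(X)-L\varepsilon$, and symmetry gives the Lipschitz bound. With $\Delta=0$, (5) also shows that allowing equality in the constraint leaves the supremum unchanged.

*Continuity.* Let $\nu_n\to\nu$ along a mixture segment. These laws are supported in a common bounded interval. A pair feasible for $\nu$ is eventually feasible for $\nu_n$, which gives lower semicontinuity.

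For upper semicontinuity, take feasible pairs $(u_n,h_n)$ within $1/n$ of the supremum for $\nu_n$. The numbers $u_n-Lh_n$ are bounded, by the Lipschitz bound. If $h_n\to\infty$ along a subsequence, then $(x-u_n)/h_n\to-L$ uniformly on the supports. This contradicts feasibility, since $F(L)>2$.

The pairs are therefore bounded. Let $(u,h)$ be any limit point. If $h>0$, it satisfies the non-strict constraint for $\nu$. If $h=0$, feasibility and $F(z)\to\infty$ force $\nu$ to be the point mass at $u$. In both cases $u-Lh\le\rho_{\rm CLCB}(\nu)$.

*Size of the penalty.* Assume $\sigma>0$, and write $\mu=\mathbb EX$, $D=D(1/\delta)$ and $\vartheta=\operatorname{arccosh}L$. Choose

$$h=\frac{b\sigma}{L-1}\ge b\sigma,\qquad u=\mu-b\sigma+h.$$

Then $u-Lh=\mu-2b\sigma$, so it remains to check feasibility. The interval $[u-h,u+h]$ contains $[\mu-b\sigma,\mu+b\sigma]$.

Put $Y=|X-\mu|/\sigma$ and $Z=(X-u)/h$. If $Y\le b$, then $F(Z)\le1$. If $Y>b$, convexity of $\cosh$ gives

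$$|Z|\le1+(L-1)Y/b\le\cosh(\vartheta Y/b).$$

Since $|F|\le1$ on $[-1,1]$, the Chebyshev growth bound and $D\le b^2$ yield $F(Z)\le e^{DY/b}\le e^{D+b(Y-b)}$. Using $\mathbb Ee^{bY}\le2e^{b^2/2}$, we obtain

$$\mathbb E\,F(Z)\le1+2e^{D-b^2/2}=1+2/e<2.\qquad∎$$

*Proof of Corollary 1.* Robustness gives $\widehat V\le r^{\widehat\pi}+\gamma P^{\widehat\pi}\widehat V$. Iterating this inequality shows $\widehat V\le V^{\widehat\pi}$.

Fix $(s,a)$. Jensen's inequality and $P\le\widehat P/\delta$ give $e^{\lambda(P-\widehat P)\widehat V}\le e^{\lambda^2\sigma^2/2}/\delta$ for all $\lambda>0$. Hence $(P-\widehat P)\widehat V\le\sigma\sqrt{2\ln(1/\delta)}\le b\sigma$. By Theorem 3,

$$\widehat V(s)\ge r(s,a)+\gamma(P\widehat V)(s,a)-3\gamma b\,\sigma(s,a).$$

Unrolling along $\pi$ bounds $V^\pi-\widehat V$ by the stated sum. ∎

### B.5 Proofs of Theorem 4 and Proposition 1

Let $W$ be absolutely continuous on $[0,1]$, with $W(0)=0$ and $W(1)=1$. Let $q_X$ be the quantile function of $X$. For any upper bound $M$ on $X$, Fubini's theorem gives

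$$\rho_W(X):=\int_0^1q_X(v)W'(v)\,dv=M-\int_{-\infty}^MW\big(\mathbb P(X\le x)\big)\,dx.\tag{6}$$

Quantiles are $1$-Lipschitz, so $\rho_W$ has Lipschitz constant at most $\int|W'|$. If $W(v)\ge\min\{1,v/\delta\}$, then $\rho_W$ is $\delta$-robust, because $\mathbb E_QX=M-\int_{-\infty}^MQ(X\le x)\,dx$.

If $W$ is a polynomial of degree at most $N$, write $W(v)=\sum_{i=1}^Na_i(1-(1-v)^i)$. Then $\rho_W(X)=\sum_ia_i\,\mathbb E\min\{X_1,\dots,X_i\}$, which is a $(0,N)$-target.

*Proof of Theorem 4(i).* Put $\eta=(L_1-1)/2$ and $R=(1+\eta)/\eta=(L_1+1)/(L_1-1)\ge3$. Take $F$ from Lemma 2 with this $R$ and $\vartheta=\theta(\delta_1)$. Define

$$J(z)=\int_{-1}^ztF'(t)\,dt,\qquad z(v)=\frac{1+\delta_1-2v}{1-\delta_1},\qquad \Psi(v)=(1-v)\frac{J(z(v))}{J(z(0))}.$$

Here $z(0)=\cosh\vartheta$, $z(\delta_1)=1$ and $z(1)=-1$. The polynomial $J$ is nondecreasing, is convex on $[1,\infty)$, and satisfies $J(1)\le2$ and $J(\cosh\vartheta)\ge7R$. Consequently:

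- $\Psi$ decreases from $1$ to $0$ on $[0,1]$.
- $\Psi$ is convex on $[0,\delta_1]$, as a product of nonnegative, nonincreasing convex functions.
- $\Psi(v)\le(1-v)/R$ on $[\delta_1,1]$.

Set

$$W(v)=(1+\eta)(1-\Psi(v))-\eta v.\tag{7}$$

Then $W(0)=0$, $W(1)=1$ and $\int|W'|\le1+2\eta=L_1$. On $[\delta_1,1]$ we have $W\ge1$. Concavity on $[0,\delta_1]$ gives $W(v)\ge v/\delta_1$ there. Finally, $\deg W\le\deg F+2\le D(R)/\theta(\delta_1)$. ∎

*Proof of Theorem 4(ii).* Let $c(X)$ be the target (1) with parameters $(\delta_0,L_0)$. With $W$ from (7), put $\widetilde W(v)=W(\min\{1,v/\delta_0\})$ and

$$\rho(X)=\rho_{\widetilde W}\big(\min\{X,c(X)\}\big).$$

The inner map is $L_0$-Lipschitz in the sup norm, and $\int|\widetilde W'|\le L_1$. So $\rho$ is $L_0L_1$-Lipschitz. It is $\delta_0\delta_1$-robust because $\widetilde W(v)\ge\min\{1,v/(\delta_0\delta_1)\}$ and $\min\{X,c(X)\}\le X$.

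Validity of $c$ gives $\mathbb P(X\le x)\le\delta_0$ for every $x<c(X)$. Thus (6), with $M=c(X)$, uses only the polynomial piece of $\widetilde W$. Writing $W(v/\delta_0)=\sum_{i=1}^Na_iv^i$, we obtain

$$\rho(X)=c(X)-\sum_{i=1}^Na_i\,\mathbb E\big(c(X)-\max\{X_1,\dots,X_i\}\big)_+.$$

This has the required $(m,N)$ form. It is exact on constants and continuous under mixing because $c$ is. ∎

*Proof of Proposition 1.* If $(1-\delta)^{N-1}<\kappa$, choose $L\in(1,1/\gamma)$ with $(1-\delta)^{N-1}\le(L-1)/(L+1)$. Then $\Psi(v)=(1-v)^N$ has the three properties listed above, for $\delta_1=\delta$ and $L_1=L$. Formula (7) corresponds to the stated rule $g$, which is $L$-Lipschitz.

Conversely, let $g$ be $L$-Lipschitz with $L<1/\gamma$. Exactness on constants gives $g(c,\dots,c)=c$. Hence $g\ge-L$ on $\{-1,1\}^N$, and $g(1,\dots,1)=1$. Let $X=-1$ with probability $t>\delta$, and $X=1$ otherwise. Validity gives

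$$-1\ge\mathbb Eg\ge(1+L)(1-t)^N-L.$$

Letting $t\downarrow\delta$ yields $(1-\delta)^N\le(L-1)/(L+1)<\kappa$. ∎

### B.6 Proof of Theorem 5

All lower bounds follow from Theorem 2 and $\cosh^2(x/2)\le e^x$ for $x\ge0$.

For the upper bounds on $m^*$ and $N^*$, apply Theorems 3 and 4(i) with a Lipschitz constant increasing to $1/\gamma$. Their bounds decrease to $D(1/\delta)/\theta(\kappa)$ and $D(1/\kappa)/\theta(\delta)$. The counts are integers, so the limiting bounds already hold for some constant strictly below $1/\gamma$.

For the joint bound, put $\Lambda=\ln(H/\delta)>1$ and $\vartheta=\theta(\kappa)$. Choose

$$L_0=\cosh\Big(\Big(1-\frac1{2\Lambda}\Big)\vartheta\Big),\qquad L_1=1+\frac1{2H\Lambda}.$$

Convexity of $\cosh$ gives $\gamma L_0\le1-1/(2H\Lambda)$, so $\gamma L_0L_1<1$. Moreover, $D\big((L_1+1)/(L_1-1)\big)=D(4H\Lambda+1)\le C_1\Lambda$ for an absolute constant $C_1$.

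Set $\delta_1=(C_1\Lambda/(N+1))^2$ if this number is at most $1/3$. Theorem 4 then uses at most $(N+1)/2$ samples, hence at most $N$. Otherwise set $\delta_1=1$ and use no samples. In both cases,

$$\ln(1/\delta_1)\ge2\ln(N+1)-2\ln\Lambda-O(1).$$

If $\delta_1\le\delta$, the target of Theorem 4(i) suffices. Otherwise put $\delta_0=\min\{1/3,\delta/\delta_1\}\ge\delta$. Apply Theorem 4(ii), or Theorem 3 alone if $\delta_1=1$. The resulting target is $\delta$-robust and gives a contraction. It uses $m'$ moments, where

$$m'\vartheta\le\Big(1+\frac1\Lambda\Big)D(1/\delta_0)\le\ln\frac{\delta_1}\delta+\ln\Lambda+O(1)\le\ln\frac1\delta-2\ln(N+1)+3\ln\Lambda+O(1).$$

All implied constants are absolute. For a large enough $C$, the assumption on $I$ gives $m'\le m$. ∎
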